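# A short proof of the leading-order dissipation-accuracy relations for a self-steering active particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swimmer that corrects its heading to stay near a target must pay for the corrections. Using a formal gradient expansion, Cocconi, Mahault and Piro found that this cost is set by the mean divergence of the steering policy, and deduced tradeoffs between dissipation and accuracy. Here, we obtain their cost formula from the stationarity of one observable, the logarithm of the local equilibrium distribution of the heading. For alignment potentials and flows that are smooth, bounded and slowly varying, the argument applies at any fixed alignment strength and bounds the remainder. The tradeoffs of the associated drift-diffusion model follow from elementary moment identities. As a supplement, we justify this model for confining policies that may be discontinuous near the target, in the limit of weak alignment and comparably weak flow, with policy and flow varying on the localisation length.

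## 1. Introduction

Living systems use feedback to keep noisy variables close to prescribed values, and the quality of this regulation is limited by the free energy they can spend [1,2]. Stochastic thermodynamics gives such limits a quantitative form [3], the best known being the uncertainty relation for currents [4].

Cocconi, Mahault and Piro [5] brought this question to navigation. They considered an active Brownian particle that turns towards a position-dependent direction, the steering policy. Their central result is that, to first order in spatial gradients, the entropy produced by steering is proportional to minus the mean divergence of the policy. Combined with an effective equation for the density at weak alignment, it yields dissipation-accuracy tradeoffs for a point target and for a target path. Later work has added an explicit sensor [6] and treated localisation without feedback [7]. In both [5] and [6], the steering cost is obtained from a formal expansion of the joint distribution of position and heading.

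Here, we avoid expanding that distribution. The steering cost is the mean rate at which rotation increases the logarithm of the local equilibrium distribution. In a steady state, translation decreases it at the same rate. The second rate already contains a gradient, so it can be evaluated in local equilibrium, and the divergence appears at once. For smooth, bounded and slowly varying coefficients, this proves the cost formula with an error bound.

The tools have a history. Perturbed test functions are standard in averaging theory [8,9], and the logarithm of a frozen stationary density is the observable of Hatano and Sasa [10]. Balances between two subsystems underlie the theory of information flow [11,12], and a mean divergence plays a similar role in feedback cooling [13]. The closest precedent is Eq. (6) of [6], where the stationary equation is tested against an alignment potential to rewrite the cost of *sensing*. Our contribution is to apply such a balance to the steering cost, where it removes the need for the expansion.

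Section 2 sets up the model and proves the cost formula and the effective equation. Sections 3 and 4 derive the tradeoffs for a point and for a path, and Section 5 compares our route with that of [5]. Appendix A goes beyond [5] by proving convergence in the weak-alignment limit for the non-smooth policies used in these examples. None of the other proofs depends on it.

## 2. Model setup

### 2.1. Active Brownian motion with a steering torque

We use the dimensionless units of [5], writing $\kappa>0$ for the alignment strength and $D=\mathrm{Pe}^{-1}>0$ for the inverse Péclet number. The position $\mathbf r=(x,y)$ and heading $\mathbf u=(\cos\theta,\sin\theta)$ obey

$$
\dot{\mathbf r}=\mathbf u+\mathbf v(\mathbf r)+\sqrt{2D}\,\boldsymbol\xi,\qquad
\dot\theta=\kappa\Gamma(\theta,\mathbf r)+\sqrt2\,\xi_\theta . \tag{1}
$$

Here the $\xi$ are independent unit white noises, $\mathbf v$ is an external flow, and $\Gamma=\partial_\theta U$ for an alignment potential $U(\theta,\mathbf r)$ that is periodic in $\theta$. The main example is *dipolar alignment* with a policy $\mathbf u^*(\mathbf r)=(\cos\theta^*,\sin\theta^*)$:

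$$
U=\mathbf u\cdot\mathbf u^*,\qquad \Gamma=\mathbf u_\perp\cdot\mathbf u^*=-\sin(\theta-\theta^*),\qquad \mathbf u_\perp\equiv\partial_\theta\mathbf u . \tag{2}
$$

The generator of (1) is $L=A+T$, with angular and translational parts

$$
A=\partial_\theta^2+\kappa\Gamma\partial_\theta,\qquad T=(\mathbf u+\mathbf v)\cdot\nabla+D\nabla^2 . \tag{3}
$$

A steady state is a probability distribution $P$ whose averages satisfy

$$
\langle LF\rangle=0 \tag{4}
$$

for smooth, compactly supported $F$. As in [5], we assume that one exists. Our drifts are bounded, so a cutoff extends (4) to smooth $F$ that are bounded together with their first two derivatives. When the coefficients do not depend on $x$, that coordinate may be dropped.

At a frozen position, the heading relaxes to the local equilibrium $Q_0$. We denote the corresponding average by a bar:

$$
Q_0=\frac{e^{\kappa U}}{\int_0^{2\pi}e^{\kappa U}\,d\theta},\qquad \bar g(\mathbf r)=\int_0^{2\pi}g\,Q_0\,d\theta . \tag{5}
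$$

*Entropy production –* Self-propulsion produces entropy at the policy-independent rate $\mathrm{Pe}$ [5]. The cost of steering is the mean power of the torque acting on the angular current $J_\theta=(\kappa\Gamma-\partial_\theta)P$:

$$
\dot S_{\rm c}=\int \kappa\Gamma J_\theta\,d\mathbf r\,d\theta=\langle\kappa^2\Gamma^2+\kappa\,\partial_\theta\Gamma\rangle . \tag{6}
$$

### 2.2. Slowly varying policies and flows

Let $\delta\in(0,1]$ be the scale of spatial gradients, and let $\kappa\le K$ for an arbitrary fixed $K$. We call a smooth function $g(\theta,\mathbf r)$ *slow* if

$$
|\partial_\theta^j\nabla^k g|\le C_{jk}\,\delta^k\qquad(j,k\ge0), \tag{7}
$$

with constants independent of $\delta$ and $\kappa$. An example is $G(\theta,\delta\mathbf r)$, where $G$ and its derivatives are bounded. We say that $g$ has *size* $\eta$ if $g/\eta$ is slow. Each gradient thus multiplies the size by $\delta$, which makes the order counting of [5] precise. The constants in $O(\cdot)$ depend only on $D$, $K$ and the bounds (7).

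**Theorem 1.** *Let $U$ and $\mathbf v$ be slow, and consider any steady state.*

*(i) The cost of steering is*

$$
\dot S_{\rm c}=-\langle\nabla\cdot\bar{\mathbf u}\rangle+O(\kappa\delta^2). \tag{8}
$$

*For dipolar alignment, with $I_n$ the modified Bessel functions, this reads*

$$
\dot S_{\rm c}=-\frac{I_1(\kappa)}{I_0(\kappa)}\langle\nabla\cdot\mathbf u^*\rangle+O(\kappa\delta^2)
=-\frac\kappa2\langle\nabla\cdot\mathbf u^*\rangle+O(\kappa^3\delta+\kappa\delta^2). \tag{9}
$$

*(ii) For dipolar alignment and every slow $f(\mathbf r)$,*

$$
\langle\mathbf v_{\rm eff}\cdot\nabla f+D_{\rm eff}\nabla^2f\rangle=O(\kappa^3\delta+\delta^3), \tag{10}
$$

*where $\mathbf v_{\rm eff}=\mathbf v+\frac\kappa2(1-\mathbf v\cdot\nabla)\mathbf u^*$ and $D_{\rm eff}=D+\frac12$.*

Part (i) contains the main result of [5], its Eq. (13), and the version for arbitrary $\kappa$ in its Appendix A. Part (ii) is the stationary weak form of its Eq. (12). Both rest on the fact that the heading is in local equilibrium at leading order.

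**Lemma.** *Under the hypotheses of Theorem 1, if $g$ has size $\eta$, then $\langle g\rangle=\langle\bar g\rangle+O(\eta\delta)$.*

*Proof.* Set

$$
G=\int_0^\theta Q_0\,(g-\bar g)\,d\theta',\qquad
\phi=\int_0^\theta\frac{G-c}{Q_0}\,d\theta',\qquad
c(\mathbf r)=\frac{\int_0^{2\pi}G\,Q_0^{-1}\,d\theta}{\int_0^{2\pi}Q_0^{-1}\,d\theta}.
$$

Both $G$ and $\phi$ are periodic. They have size $\eta$, because $Q_0$ is slow and bounded away from zero. Since $A\phi=Q_0^{-1}\partial_\theta(Q_0\partial_\theta\phi)=g-\bar g$, Eq. (4) gives $\langle g-\bar g\rangle=-\langle T\phi\rangle=O(\eta\delta)$. ∎

*Proof of (i).* Since $\partial_\theta\ln Q_0=\kappa\Gamma$, the quantity averaged in (6) is $A\ln Q_0$. Taking $F=\ln Q_0$ in (4) gives the exact identity

$$
\dot S_{\rm c}=-\langle T\ln Q_0\rangle=-\langle(\mathbf u+\mathbf v)\cdot\nabla\ln Q_0\rangle-D\langle\nabla^2\ln Q_0\rangle . \tag{11}
$$

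The gradient $\nabla\ln Q_0=\kappa(\nabla U-\overline{\nabla U})$ has size $\kappa\delta$, so the last term is $O(\kappa\delta^2)$. With an error of the same order, the Lemma replaces $(\mathbf u+\mathbf v)\cdot\nabla\ln Q_0$ by its local average,

$$
\int_0^{2\pi}(\mathbf u+\mathbf v)\cdot\nabla Q_0\,d\theta
=\nabla\cdot\int_0^{2\pi}\mathbf u\,Q_0\,d\theta+\mathbf v\cdot\nabla\int_0^{2\pi}Q_0\,d\theta=\nabla\cdot\bar{\mathbf u}. \tag{12}
$$

This proves (8). For (2), we have $\bar{\mathbf u}=(I_1/I_0)\,\mathbf u^*$ and $I_1/I_0=\kappa/2+O(\kappa^3)$, which gives (9). ∎

*Proof of (ii).* We add to $f$ a term that cancels the dependence of $Lf$ on the heading at leading order. The function $h=\Gamma\,\mathbf u_\perp\cdot\nabla f-\frac12\mathbf u^*\cdot\nabla f$ is a pure second harmonic in $\theta$, and

$$
A(\mathbf u\cdot\nabla f)=-\mathbf p\cdot\nabla f+\kappa h,\qquad \mathbf p\equiv\mathbf u-\tfrac\kappa2\mathbf u^* .
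$$

Put $\chi=\mathbf p\cdot\nabla f+\frac\kappa4h$. Using $\partial_\theta^2h=-4h$, we obtain the exact identity

$$
\begin{aligned}
L(f+\chi)={}&\left(\mathbf v+\tfrac\kappa2\mathbf u^*\right)\cdot\nabla f+D\nabla^2f+(\mathbf u+\mathbf v)\cdot\nabla(\mathbf p\cdot\nabla f)\\
&+\tfrac\kappa4\left[(\mathbf u+\mathbf v)\cdot\nabla h+\kappa\Gamma\partial_\theta h\right]+D\nabla^2\chi .
\end{aligned} \tag{13}
$$

The left-hand side has zero mean. We average the right-hand side using the Lemma and $2\pi Q_0=1+\kappa\,\mathbf u\cdot\mathbf u^*+O(\kappa^2)$.

The last term is $O(\delta^3)$. The term with square brackets has size $\kappa\delta(\kappa+\delta)$ and no zeroth harmonic, so its mean is $O(\kappa\delta(\kappa+\delta)^2)$. Finally, $\bar{\mathbf p}=O(\kappa^2)$ and $\overline{u_ip_j}=\frac12\delta_{ij}+O(\kappa^2)$. The third term, which has size $\delta^2$, therefore has local average

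$$
\overline{(u_i+v_i)p_j}\;\partial_i\partial_jf-\tfrac\kappa2(\bar u_i+v_i)(\partial_iu_j^*)\,\partial_jf
=\tfrac12\nabla^2f-\tfrac\kappa2\left[(\mathbf v\cdot\nabla)\mathbf u^*\right]\cdot\nabla f+O(\kappa^2\delta^2),
$$

with repeated indices summed. Since $\kappa^2\delta^2\le\kappa^4\delta+\delta^3$, all errors are $O(\kappa^3\delta+\delta^3)$, and (10) follows. ∎

For a general potential, Appendix A.2 of [5] has an additional term in (8), equal to $\langle(\bar{\mathbf u}+\mathbf v)\cdot\nabla H\rangle$ with $H=\overline{\ln Q_0}$. It is shown there to vanish when $U$ depends only on $\theta-\theta^*$. The Lemma and $\langle LH\rangle=0$ show that it is $O(\delta^2)$ for every slow $U$, so the two formulas agree.

### 2.3. The reduced model

From now on the alignment is dipolar. Dropping the remainders in (9) and (10) defines the *reduced model*, within which the tradeoffs of [5] are stated:

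$$
\nabla\cdot(\mathbf v_{\rm eff}\rho_{\rm s}-D_{\rm eff}\nabla\rho_{\rm s})=0,\qquad
\dot S_{\rm c}=-\frac{D_{\rm eff}}{\ell}\int\rho_{\rm s}\,\nabla\cdot\mathbf u^*\,d\mathbf r,\qquad \ell\equiv\frac{2D_{\rm eff}}\kappa . \tag{14}
$$

The policies of Sections 3 and 4 are not smooth, so the error bounds of Theorem 1 do not cover them. In [5], the use of (14) for these policies is supported by simulations. The following supplement, proved in Appendix A, justifies it at weak alignment.

**Theorem 2.** *Let $\mathbf u^*=\mathbf e(\mathbf z)$ and $\mathbf v=\kappa\,\mathbf w(\mathbf z)$, where $\mathbf z=\kappa\mathbf r$, or $\mathbf z=\kappa y\,\hat{\mathbf y}$ if $x$ is dropped. Here $\mathbf e$ and $\mathbf w$ are fixed measurable fields, with $|\mathbf e|=1$ and $\mathbf w$ bounded. Suppose that, for large $|\mathbf z|$, the field $\mathbf e$ is smooth with bounded first and second derivatives, and $(\mathbf w+\frac12\mathbf e)\cdot\mathbf z\le-c|\mathbf z|$ for some $c>0$.*

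*Then, for any steady states of (1), as $\kappa\to0$ at fixed $D$, the density of $\mathbf z$ converges in $L^1$, together with its second moment, to the unique probability solution of*

$$
\nabla_{\mathbf z}\cdot\left[(\mathbf w+\tfrac12\mathbf e)\rho-D_{\rm eff}\nabla_{\mathbf z}\rho\right]=0. \tag{15}
$$

*Moreover, $\kappa^{-2}\dot S_{\rm c}\to\frac12\int\mathbf e\cdot\nabla_{\mathbf z}\rho\,d\mathbf z$.*

In both examples below $(\mathbf v\cdot\nabla)\mathbf u^*=0$, so this limit is exactly (14) in rescaled variables.

## 3. Localisation at a point target

Take $\mathbf u^*=-\hat{\mathbf r}$ and a radial flow $\mathbf v=\frac12\beta\kappa\,\hat{\mathbf r}$ with $\beta<1$. For an outward flow, $\beta$ is the ratio $\ell/\ell_v$ of [5].

The solution of (14) is $\rho_{\rm s}\propto e^{-r/\ell_\beta}$, where $\ell_\beta=\ell/(1-\beta)$. Its moments are $\langle r^k\rangle=(k+1)!\,\ell_\beta^k$ for integers $k\ge-1$. Since $\nabla\cdot\mathbf u^*=-1/r$, the reduced model gives

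$$
\sigma_r^2\equiv\langle r^2\rangle=6\ell_\beta^2,\qquad
\dot S_{\rm c}=\frac{D_{\rm eff}}{\ell\,\ell_\beta},\qquad
\sigma_r^2\dot S_{\rm c}=\frac{6D_{\rm eff}}{1-\beta}. \tag{16}
$$

These are Eqs. (15) and (18) of [5], and this last step is the same as theirs. By Theorem 2, the product $\sigma_r^2\dot S_{\rm c}$ for the full dynamics (1) converges to this value as $\kappa\to0$ at fixed $D$ and $\beta$.

## 4. Motion along a target path

Let the target be the line $y=0$. Take $\mathbf v=0$ and write $b(y)=-\sin\theta^*(y)$. The reduced density satisfies $\ell\rho_{\rm s}'=-b\rho_{\rm s}$, so integration by parts gives $\langle gb\rangle=\ell\langle g'\rangle$. Choosing $g=y$ and $g=b$, we find

$$
\langle yb\rangle=\ell,\qquad s\equiv\frac{\ell^2\dot S_{\rm c}}{D_{\rm eff}}=\ell\langle b'\rangle=\langle b^2\rangle . \tag{17}
$$

### 4.1. The adaptive aligning policy

This policy is $b=y/\max(\varepsilon,|y|)$, with $\varepsilon\ge0$ and $\cos\theta^*\ge0$. Let $q$ be the probability that $|y|>\varepsilon$. On this event $b^2=1$ and $b'=0$, while elsewhere $b^2\le1$ and $b'=1/\varepsilon$. Hence (17) gives

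$$
q\le s\le1,\qquad \varepsilon s=\ell(1-q), \tag{18}
$$

which also holds for $\varepsilon=0$, where $q=s=1$.

To compute the variance, write $y^2=\varepsilon yb+|y|(|y|-\varepsilon)_+$. Conditional on $|y|>\varepsilon$, the excess $|y|-\varepsilon$ is exponentially distributed with mean $\ell$. Therefore

$$
\sigma_y^2=\varepsilon\ell+q(\varepsilon\ell+2\ell^2),\qquad
\frac{\sigma_y^2\dot S_{\rm c}}{D_{\rm eff}}=\frac{s\,\sigma_y^2}{\ell^2}=1-q^2+2qs . \tag{19}
$$

Inserting $q\le s\le1$ yields

$$
1\le1+q^2\le\frac{\sigma_y^2\dot S_{\rm c}}{D_{\rm eff}}\le2-(1-q)^2\le2 . \tag{20}
$$

The outer bounds are the tradeoff (27) of [5]. The upper one is attained at $\varepsilon=0$. The lower one is approached as $\varepsilon/\ell\to\infty$, because $q\le s\le\ell/\varepsilon$. Equations (18) and (19) also recover Eqs. (25) and (26) of [5], whose function $\mathcal F(\varepsilon/2\ell)$ is the probability $q$.

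By Theorem 2, the product for the full dynamics converges to the value given by (19) as $\kappa\to0$ at fixed $D$ and $\varepsilon/\ell$.

### 4.2. Other policies

Reference [5] suggests that its two bounds extend to a wider class of policies. In the reduced model, the lower bound holds whenever the variance is finite, since (17) and the Cauchy–Schwarz inequality give $s\langle y^2\rangle\ge\ell^2$. This is the Cramér–Rao inequality, as $s/\ell^2$ is the Fisher information of $\rho_{\rm s}$.

The upper bound does not extend to all odd, non-decreasing $b$. Take $b=0$ for $|y|\le a$ and $b=\operatorname{sgn}y$ otherwise. Then $s=\ell/(a+\ell)$ and $\sigma_y^2\ge a^2/3$, so the product diverges as $a/\ell\to\infty$.

## 5. Discussion and conclusion

The derivation in [5] assumes an expansion of the angular distribution and constructs a recursion for its terms. It inserts the first-order equation into the entropy production, and then removes covariance terms by integrations by parts that use the form of the torque. Equations (11) and (12) replace these steps. They also explain why the flow is absent from the result: it multiplies the gradient of the normalisation of $Q_0$.

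At the formal level of [5], where local equilibrium is the starting assumption, these two equations are the whole proof of the cost formula. The Lemma proves that assumption. Its quadrature is the one used in [5] to solve the recursion, but here it is never evaluated. For the density equation, a two-term test function replaces the explicit first-order distribution. For the path tradeoff, the bound $q\le s\le1$ replaces the analysis of an expression containing the error function.

All our statements concern steady states. We have not revisited the second-order corrections, the discrete-heading model or the numerical optimisation in [5]. Theorem 2 gives no rate of convergence, and it would be useful to determine how a singularity of the policy affects that rate.

## Appendix A. The weak-alignment limit for non-smooth policies

We use two standard facts about stationary Fokker–Planck equations with a constant positive-definite diffusion matrix and a bounded measurable drift. Every probability solution has a continuous positive density in $H^1_{\rm loc}$ [14, Ch. 1]. This is a local statement, so it applies when $\theta$ is periodic. On $\mathbb R^d$, there is at most one probability solution [14, Ch. 4].

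In this appendix, gradients and densities refer to $\mathbf z$, so that

$$
L=\partial_\theta^2+\kappa(\Gamma\partial_\theta+\mathbf u\cdot\nabla)+\kappa^2(\mathbf w\cdot\nabla+D\nabla^2),\qquad\Gamma=\mathbf u_\perp\cdot\mathbf e .
$$

### A.1. A moment bound

Choose a smooth $f$ that equals $|\mathbf z|^4$ far from the origin and vanishes near a closed ball outside which the hypotheses on $\mathbf e$ hold. The function $F=f+\chi$ of Section 2.2 is then smooth and tends to infinity. The pointwise identity (13) involves no derivative of the flow. For small $\kappa$, it gives

$$
\kappa^{-2}LF=(\mathbf w+\tfrac12\mathbf e)\cdot\nabla f+O(1+|\mathbf z|^2+\kappa|\mathbf z|^3)\le C-c|\mathbf z|^3,
$$

with $C$ independent of $\kappa$.

Let $\Phi_n$ be smooth and concave, equal to the identity below $n$ and constant for large arguments. Then $0=\langle L\Phi_n(F)\rangle\le\langle\Phi_n'(F)LF\rangle$, with $0\le\Phi_n'\le1$. Fatou's lemma yields

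$$
\langle|\mathbf z|^3\rangle\le C/c . \tag{A.1}
$$

### A.2. A gradient bound

Adapting an estimate of Bogachev and Röckner [15], we show that

$$
\mathcal I\equiv\int\frac{\kappa^{-2}(\partial_\theta P)^2+D|\nabla P|^2}{P}\le M\equiv1+\frac{\|\mathbf w\|_\infty^2}{D}. \tag{A.2}
$$

For compactly supported $\varphi\in H^1$, stationarity reads

$$
\int\left(\partial_\theta P\,\partial_\theta\varphi+\kappa^2D\,\nabla P\cdot\nabla\varphi\right)=\kappa\int P\left[\Gamma\partial_\theta\varphi+(\mathbf u+\kappa\mathbf w)\cdot\nabla\varphi\right].
$$

Take $\varphi=\zeta\lambda(P)$. Here $\lambda$ is the logarithm clipped to $[-n,n]$, with $n\ge1$, and $\zeta=\zeta_0(\mathbf z/R)\in[0,1]$ is a smooth cutoff equal to one for $|\mathbf z|\le R$.

The primitives $\Lambda_1(t)=\int_0^t\lambda(\tau)\,d\tau$ and $\Lambda_2(t)=\int_0^t\tau\lambda'(\tau)\,d\tau$ are bounded in modulus by $nt$. Hence the three terms

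$$
\begin{gathered}
\int\lambda(P)\nabla P\cdot\nabla\zeta=-\int\Lambda_1(P)\nabla^2\zeta,\qquad
\int\zeta P\,\mathbf u\cdot\nabla\lambda(P)=-\int\Lambda_2(P)\,\mathbf u\cdot\nabla\zeta,\\
\int P\lambda(P)(\mathbf u+\kappa\mathbf w)\cdot\nabla\zeta
\end{gathered}
$$

vanish as $R\to\infty$ at fixed $n$ and $\kappa$.

Let $\mathcal I_{n,R}<\infty$ be the integral in (A.2), weighted by $\zeta$ and restricted to $E=\{|\ln P|<n\}$. The remaining terms and Young's inequality give

$$
\mathcal I_{n,R}=\int_E\zeta\left(\kappa^{-1}\Gamma\partial_\theta P+\mathbf w\cdot\nabla P\right)+o(1)\le\tfrac12\mathcal I_{n,R}+\tfrac12M+o(1).
$$

Letting $R\to\infty$ and then $n\to\infty$ proves (A.2).

### A.3. Passage to the limit

By (A.2), $\psi=\sqrt P$ is bounded in $H^1$ and $\kappa^{-1}\partial_\theta\psi$ is bounded in $L^2$. By Rellich's theorem and (A.1), every sequence $\kappa\to0$ has a subsequence along which $\psi$ converges strongly in $L^2$ and $\kappa^{-1}\partial_\theta\psi$ converges weakly. The limit of $\psi$ lies in $H^1$ and is independent of $\theta$. Thus $P\to\rho(\mathbf z)/2\pi$ in $L^1$, where $\rho$ is a probability density with $\nabla\rho\in L^1$.

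Since $\mathbf u=-\partial_\theta\mathbf u_\perp$, there is also a field $\mathbf j\in L^1$ such that, for every bounded measurable $\mathbf a(\mathbf z)$,

$$
\kappa^{-1}\langle\mathbf u\cdot\mathbf a\rangle=2\int(\mathbf u_\perp\cdot\mathbf a)\,\psi\;\kappa^{-1}\partial_\theta\psi\;\longrightarrow\;\int\mathbf j\cdot\mathbf a\,d\mathbf z . \tag{A.3}
$$

For smooth, compactly supported $\mathbf a$, Eq. (4) with $F=\mathbf u\cdot\mathbf a$ gives

$$
\kappa^{-1}\langle\mathbf u\cdot\mathbf a\rangle=\langle\Gamma\,\mathbf u_\perp\cdot\mathbf a+\mathbf u\cdot\nabla(\mathbf u\cdot\mathbf a)\rangle+O(\kappa)\;\longrightarrow\;\tfrac12\int\rho\,(\mathbf e\cdot\mathbf a+\nabla\cdot\mathbf a)\,d\mathbf z .
$$

Hence $\mathbf j=\frac12(\rho\,\mathbf e-\nabla\rho)$.

For smooth, compactly supported $f(\mathbf z)$, the limit of $\kappa^{-2}\langle Lf\rangle=0$ is the weak form of $\nabla\cdot(\mathbf j+\mathbf w\rho-D\nabla\rho)=0$. This is (15). By uniqueness, $\rho$ does not depend on the subsequence, and (A.1) gives convergence of the second moment.

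Finally, (6) and (A.3) with $\mathbf a=\mathbf e$ yield

$$
\kappa^{-2}\dot S_{\rm c}=\langle\Gamma^2\rangle-\kappa^{-1}\langle\mathbf u\cdot\mathbf e\rangle\;\longrightarrow\;\tfrac12-\int\mathbf j\cdot\mathbf e\,d\mathbf z=\tfrac12\int\mathbf e\cdot\nabla\rho\,d\mathbf z .
$$

This proves Theorem 2. ∎
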